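# Near-optimal diagonal-plus-low-rank preconditioners from matrix–vector products for positive definite and saddle-point systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be symmetric positive definite. Let $\kappa_k$ be the least condition number attainable with a preconditioner that is a positive diagonal matrix plus a symmetric, possibly indefinite, matrix of rank $k$. We give a randomized algorithm that uses $\widetilde O((k+1)\sqrt{\kappa_k})$ products with $S$ and finds a preconditioner of this form with rank at most $3k$ and condition number at most $20\kappa_k$. For fixed $\varepsilon>0$, it can instead reach $(1+\varepsilon)\kappa_k$ with rank $O(k/\varepsilon)$. No decay, gap or incoherence is assumed. For $k=0$, the classical problem of optimal diagonal scaling, this lowers the exponent of $\kappa_0$ from $3/2$ to $1/2$. As a consequence, a linear system can be solved at the conjugate gradient rate of the best diagonal scaling, outliers included, without knowing that scaling. A lower bound matches this cost up to logarithms. For symmetric indefinite matrices, such as double saddle-point matrices, we compete with diagonal parts of bounded range, at a cost linear in the condition number and with a logarithmic loss in rank. All results assume exact arithmetic and known bounds on the spectrum. The notation $\widetilde O$ hides powers of logarithms of the dimension, the ratio of these bounds and the inverse failure probability.

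**AMS classification:** 65F08, 65F10, 65F35, 68W20.

## 1. Introduction

Preconditioners made of a diagonal part and a low-rank part are cheap to store and to invert. They are used both on their own and inside block preconditioners. An example of the second use comes from the double saddle-point matrices of PDE-constrained optimization,

$$
\mathcal A=\begin{pmatrix}A&0&B^T\\0&E&C\\B&C^T&0\end{pmatrix},\tag{1.1}
$$

where $A$ and $E$ are symmetric positive definite (SPD) and $B$ and $C$ have full row rank. Liang and Huang [14] approximate the term $C^TE^{-1}C$ of the Schur complement in two stages. They replace $E$ by its diagonal, and then add a randomized low-rank approximation of the indefinite remainder. Their error bound is additive, and it is conditioned on an event that is likely when the eigenvalues of the remainder decay quickly. It guarantees neither positive definiteness nor a condition number.

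Fixing the diagonal first can lose everything that the format offers. Let $n$ be even, let $u\in\mathbb R^n$ have $n/2$ entries equal to $1$ and the others zero, and put $S=I+tuu^T$ with $t>0$. This matrix is exactly diagonal plus rank one. Yet $\operatorname{diag}(S)^{-1}S$ has the eigenvalues $1$ and $1/(1+t)$, each with multiplicity at least $n/2-1$. No correction of $\operatorname{diag}(S)$ of rank below $n/2-1$ removes either of them.

The two parts should therefore be chosen together. For $S$ symmetric and nonsingular and $P$ SPD, let $\kappa(S,P)$ be the ratio of the largest to the smallest modulus of an eigenvalue of $P^{-1}S$. Let $\mathcal D$ be the set of SPD block diagonal matrices for a fixed partition into blocks of order at most $s$. The case $s=1$ gives diagonal matrices. Our benchmark is

$$
\kappa_k(S)=\inf\{\kappa(S,D+R):\ D\in\mathcal D,\ R=R^T,\ \operatorname{rank}R\le k,\ D+R\succ0\}.\tag{1.2}
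$$

For $k=0$, this problem goes back to Forsythe and Straus [9], Bauer [4] and van der Sluis [23]. It can be solved by semidefinite programming [17], and it is convex in logarithmic or geodesic coordinates [21, 8]. The fastest algorithm known to us is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [12]. It finds a near-optimal diagonal scaling of an SPD matrix at the cost of $\widetilde O(\kappa_0^{3/2})$ products, while the solve that follows needs only $\widetilde O(\sqrt{\kappa_0})$.

For $k>0$, condition number bounds are available when the preconditioner being corrected is fixed in advance [13, 1, 10, 3]. Indefinite remainders cause further difficulties for Nyström approximation [15]. The joint problem is not convex. Oseledets and Tyrtyshnikov [16] studied its additive version in order to build circulant preconditioners. Exact decompositions into a diagonal and a semidefinite low-rank matrix can be recovered under incoherence assumptions [20], but deciding whether one of a given rank exists is NP-hard [22]. We know of no earlier polynomial-time method that approximates (1.2) within constant factors in both rank and condition number.

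We prove the following results. In this summary $s=1$.

- **Positive definite matrices.** With $\widetilde O((k+1)\sqrt{\kappa_k})$ products, we find an SPD matrix $D+R$ with $\operatorname{rank}R\le3k$ and $\kappa(S,D+R)\le20\kappa_k$. The factor $20$ can be brought arbitrarily close to $1$, or the factor $3$ arbitrarily close to $2$, at the expense of the other (Theorem 4.1).
- **Indefinite matrices.** Suppose that an SPD preconditioner $D_*+R_*$ with $\operatorname{rank}R_*\le k$ achieves condition number $\kappa$, and that the entries of $D_*$ lie in a known range. We reach $(1+\varepsilon)\kappa$ with rank $\widetilde O(k)$, using $\widetilde O((k+1)\kappa)$ products. Here the logarithms include that range (Theorem 4.2).
- **Linear systems.** Suppose that some unknown diagonal scaling of an SPD matrix leaves at most $k_+$ eigenvalues above $\kappa$ and $k_-$ below $1$. Then $\widetilde O(k_++(k_-+1)\sqrt\kappa)$ products per digit solve a system with that matrix. This is optimal up to logarithms, even among algorithms that are told the scaling (Theorems 5.1 and 5.2).

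The main new step is Theorem 2.1. It shows that a nearly stationary point of a certain convex function has only a constant factor more outliers than the best scaling, however large those outliers are. We combine it with known tools: continuation in a diagonal shift as in [12], matrix-free estimation of diagonals as in [7], and randomized range finding [11].

Section 2 contains the spectral analysis. Sections 3 and 4 construct the diagonal and the low-rank parts. Section 5 treats linear systems and returns to (1.1), and Section 6 concludes.

We use the following notation. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. The number of positive eigenvalues of $X$ is $n_+(X)$, and $\operatorname{bd}(X)$ is its block diagonal part.

The matrix $S$ is symmetric of order $n$. It is scaled so that its eigenvalues have moduli in $[1,\Lambda]$, with $\Lambda\ge3$ known. We put $\nu=1$ if $S$ is SPD and $\nu=2$ otherwise. The failure probability is $\delta\in(0,1)$, and $L=\log(n\Lambda/\delta)$. Constants in $O(\cdot)$ may depend on two accuracy parameters, $0<\varepsilon\le1/10$ and $\gamma>1$, and on nothing else. Arithmetic is exact, and small symmetric eigenproblems are charged cubic cost.

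## 2. Diagonal-plus-low-rank preconditioners and spectral analysis

We first turn (1.2) into a problem of counting eigenvalues. For SPD matrices $X$ and $Y$, simultaneous diagonalization by congruence gives

$$
n_+(X-Y)=n_+(Y^{-1}-X^{-1}).\tag{2.1}
$$

**Lemma 2.1.** *Let $D$ and $P=D+R$ be SPD, where $R$ has $k_+$ positive and $k_-$ negative eigenvalues. Suppose that the eigenvalues of $P^{-1}S$ have moduli in $[1,\kappa]$. Then $D^{-1}S$ has at most $\nu k_+$ eigenvalues of modulus above $\kappa$, and at most $\nu k_-$ of modulus below $1$.*

*Proof.* From $\pm S\preceq\kappa P$ we get $n_+(\pm S-\kappa D)\le k_+$. From $\pm S^{-1}\preceq P^{-1}$ and (2.1) we get
$$n_+(\pm S^{-1}-D^{-1})\le n_+(P^{-1}-D^{-1})=k_-.$$
If $S$ is SPD, only the plus sign contributes. ∎

Fix weights $K_+,K_->0$ and put $K_0=\min\{1,K_+,K_-\}$. We assume $\log(1/K_0)=O(L)$, which holds for every choice made below. For a matrix $T$ with real eigenvalues $\lambda_i$, define

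$$
\operatorname{out}(T;[\alpha,\beta])=\frac{\#\{i:|\lambda_i|>\beta\}}{K_+}+\frac{\#\{i:|\lambda_i|<\alpha\}}{K_-}.
$$

Given $\kappa\ge1$, we call $D_*\in\mathcal D$ *admissible* if $\operatorname{out}(D_*^{-1}S;[1,\kappa])\le1$.

### 2.1. A convex penalty for outliers

Given $0<\zeta\le1/4$, let $m$ be the least odd integer with $\exp(-\frac m2\tanh^2\frac\varepsilon2)\le\zeta$. Set

$$
f(x)=(1+x)^{-m}\sum_{j>m/2}\binom mjx^j\quad(x>0),\qquad p=4m.
$$

Thus $f(x)$ is the probability of a majority of successes in $m$ trials with success probability $x/(1+x)$. It is increasing and satisfies $f(x)+f(1/x)=1$ and $0\le xf'(x)/f(x)\le m$. Markov's inequality gives $f(x)\le2x$, and Hoeffding's inequality gives $f(e^{-\varepsilon})\le\zeta$.

For thresholds $0<a<b$ and $\lambda\ne0$, define

$$
g_+(\lambda)=f(|\lambda/b|^\nu)^2,\qquad g_-(\lambda)=f(|a/\lambda|^\nu)^2,
$$

$$
\varphi_+(\lambda)=\int_0^{|\lambda|}g_+(x)\frac{dx}x,\qquad
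\varphi_-(\lambda)=\int_{|\lambda|}^\infty g_-(x)\frac{dx}x.
$$

The properties of $f$ give the following facts.

- **(F1)** We have $0<g_\pm\le1$, and $\log g_\pm$ is $p$-Lipschitz in $\log|\lambda|$. In particular $g_\pm\le p\varphi_\pm$.
- **(F2)** If $|\lambda|\le e^{-\varepsilon}b$, then $g_+\le\zeta$ and $\varphi_+\le2\zeta$. If $|\lambda|\ge e^\varepsilon a$, then $g_-\le\zeta$ and $\varphi_-\le2\zeta$.
- **(F3)** We have $g_+\ge1/4$ for $|\lambda|\ge b$, and $g_+\ge(1-\zeta)^2$ for $|\lambda|\ge e^\varepsilon b$. The same bounds hold for $g_-$ when $|\lambda|\le a$ and $|\lambda|\le e^{-\varepsilon}a$, respectively.

For symmetric nonsingular $T$, put

$$
\Phi(T)=\frac{\operatorname{tr}\varphi_+(T)}{K_+}+\frac{\operatorname{tr}\varphi_-(T)}{K_-},\qquad H_\pm=\frac{g_\pm(T)}{K_\pm},
$$

$$
H=H_+-H_-,\qquad\mu=\operatorname{tr}(H_++H_-).
$$

The number $\mu$ is a smoothed, weighted count of the eigenvalues with modulus outside $[a,b]$. The error caused by the smoothing will be measured by

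$$
\omega=2n\zeta\,(K_+^{-1}+K_-^{-1}).
$$

**Lemma 2.2.** *Let $Z=Z^T$ with $\|Z\|\le1$, and let $T_\eta=e^{-\eta Z/2}Te^{-\eta Z/2}$. Then $\Phi(T_\eta)$ is convex in $\eta$, with derivative $-\langle H,Z\rangle$ at $0$. For $0\le\eta\le1/(2p)$,*

$$
\Phi(T_\eta)\le\Phi(T)-\eta\langle H,Z\rangle+p\eta^2\mu.\tag{2.2}
$$

*Proof.* Let $g=g_+/K_+-g_-/K_-$ and $w=g_+/K_++g_-/K_-$. Since $\dot T_\eta=-\frac12(ZT_\eta+T_\eta Z)$, the first derivative is $-\langle g(T_\eta),Z\rangle$. In an eigenbasis of $T_\eta$, the Daleckii–Krein formula [5] gives the second derivative as

$$
\sum_{i,j}c_{ij}Z_{ij}^2,\qquad c_{ij}=\frac{\lambda_i+\lambda_j}2\cdot\frac{g(\lambda_i)-g(\lambda_j)}{\lambda_i-\lambda_j}.
$$

By continuity, it suffices to estimate $c_{ij}$ when $|\lambda_i|\ne|\lambda_j|$. The function $g$ increases with $|\lambda|$, and $(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)$ has the sign of $|\lambda_i|-|\lambda_j|$. Hence $c_{ij}\ge0$, which proves convexity.

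Let $\Delta=\bigl|\log|\lambda_i/\lambda_j|\bigr|$. Then $|\lambda_i+\lambda_j|/|\lambda_i-\lambda_j|\le\coth(\Delta/2)$, and (F1) gives

$$
\frac{|g_\pm(\lambda_i)-g_\pm(\lambda_j)|}{g_\pm(\lambda_i)+g_\pm(\lambda_j)}\le\tanh\frac{p\Delta}2\le p\tanh\frac\Delta2.
$$

So $c_{ij}\le\frac p2(w(\lambda_i)+w(\lambda_j))$. Each row of $Z$ has norm at most $1$, so the second derivative is at most $p\operatorname{tr}w(T_\eta)$.

By Ostrowski's theorem on congruences, corresponding eigenvalues of $T_\eta$ and $T$ have ratio in $[e^{-\eta},e^\eta]$. Therefore $\operatorname{tr}w(T_\eta)\le e^{p\eta}\mu\le2\mu$ for $0\le\eta\le1/(2p)$. Taylor's formula gives (2.2). ∎

### 2.2. Bounds for the number of outliers

The value of $\Phi$ depends on the sizes of the outliers. We now show that, in the definite case, its gradient controls their number without reference to their sizes. Put

$$
\theta=\frac{\gamma-1}{\gamma+1},\qquad\rho=\frac{1+\theta}\theta=\frac{2\gamma}{\gamma-1}>2.
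$$

**Theorem 2.1.** *Let $S$ be SPD and suppose that an admissible $D_*$ exists. Let $T=F^T(S+tI)F$, where $t\ge0$ and $F$ is block diagonal and nonsingular. Take $a=e^{-\varepsilon}/\gamma$ and $b=e^\varepsilon\gamma\kappa$. Then*

$$
\|\operatorname{bd}(H)\|_*\ge\theta(\mu-\rho)-\omega.
$$

*Proof.* Let $k_+=n_+(S-\kappa D_*)$ and $k_-=n_+(D_*-S)$, so that $k_+/K_++k_-/K_-\le1$. Put $Y=F^T(D_*+tI)F$. Since $\kappa\ge1$,

$$
n_+(T/\kappa-Y)\le k_+,\qquad n_+(Y-T)\le k_-.
$$

Let $h(x)=(x-1)/(x+1)=1-2/(x+1)$ and $Z_*=h(Y)$. This matrix is symmetric and block diagonal, and $\|Z_*\|\le1$. Applying (2.1) to the matrices shifted by $I$ gives

$$
n_+(h(T/\kappa)-Z_*)\le k_+,\qquad n_+(Z_*-h(T))\le k_-.\tag{2.3}
$$

Let the columns of $V$ be orthonormal eigenvectors of $T$ for all eigenvalues at least $\gamma\kappa$. Then $V^Th(T/\kappa)V\succeq\theta I$. By (2.3), the matrix $V^T(\theta I-Z_*)V$ has at most $k_+$ positive eigenvalues. Each of them is at most $1+\theta$. Since $0\preceq V^Tg_+(T)V\preceq I$, these eigenvectors contribute at most $(1+\theta)k_+$ to $\langle g_+(T),\theta I-Z_*\rangle$. By (F2), each remaining eigenvector contributes at most $2\zeta$. Thus

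$$
\langle g_+(T),\theta I-Z_*\rangle\le(1+\theta)k_++2n\zeta.
$$

On the eigenvectors with eigenvalues at most $1/\gamma$ we have $h(T)\preceq-\theta I$. The same argument, using the second part of (2.3), gives

$$
\langle g_-(T),\theta I+Z_*\rangle\le(1+\theta)k_-+2n\zeta.
$$

Divide these inequalities by $K_+$ and $K_-$, respectively, and add them. The result is
$$\theta\mu-\langle H,Z_*\rangle\le1+\theta+\omega.$$
Finally, $\langle H,Z_*\rangle\le\|\operatorname{bd}(H)\|_*$ and $1+\theta=\theta\rho$. ∎

**Remark 2.1.** Convexity suggests testing the gradient against $\log Y$, the direction towards the unknown scaling. That direction can be arbitrarily large, and then a single outlier spoils the estimate. The transform $h(Y)$ is bounded and still preserves inertia, so each outlier costs at most $1+\theta$.

## 3. Randomized construction of $D$

We use the following form of the conjugate gradient (CG) bound; see [2]. Let an SPD matrix $M$ have $j_+$ eigenvalues above $\beta$ and $j_-$ below $\alpha$. Then CG reaches relative residual $\tau$ within

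$$
j_++O\Bigl(\sqrt{\beta/\alpha}\,\bigl[(j_-+1)\log(2\operatorname{cond}M)+\log(1/\tau)\bigr]\Bigr)\tag{3.1}
$$

steps. To see this, multiply the Chebyshev residual polynomial of $[\alpha,\beta]$ by $1-\lambda/\lambda_i$ for each outlier $\lambda_i$. On the remaining eigenvalues, such a factor has modulus at most $1$ for a large outlier and at most $\operatorname{cond}M$ for a small one.

### 3.1. Sketching the gradient

**Lemma 3.1.** *Let $T$ be symmetric and nonsingular, and SPD if $\nu=1$. Let $0<\xi<1$, and assume that $1/\zeta$, $1/\xi$ and $\|T\|/a$ are at most $e^{O(L)}$. We can compute symmetric block diagonal matrices $\widehat H_\pm$ such that, with probability at least $1-\delta'$,*

$$
\|\widehat H_+-\operatorname{bd}(H_+)\|_*+\|\widehat H_--\operatorname{bd}(H_-)\|_*\le\xi(\mu+1).\tag{3.2}
$$

*The number of products with $T$ is*

$$
O\bigl(NL\,[K_+\mu+(b/a)^{\nu/2}L]\bigr),\qquad\text{where }N=O\bigl(\xi^{-2}[s+\log(2n/\delta')]\bigr).
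$$

*Proof.* Draw a standard Gaussian $\Omega\in\mathbb R^{n\times N}$, and let $W_\pm=N^{-1/2}g_\pm(T)^{1/2}\Omega$. On any fixed subspace of dimension at most $s$, the compression of $\Omega\Omega^T/N$ is within $\xi$ of the identity, except with probability $\delta'/(3n)$ [24, Theorem 4.6.1]. Apply this to the row space of every block row of $g_\pm(T)^{1/2}$, and to every coordinate axis. With probability at least $1-\delta'$,

$$
\|\operatorname{bd}(W_\pm W_\pm^T-g_\pm(T))\|_*\le\xi\operatorname{tr}g_\pm(T),\qquad\|\Omega\|_F^2\le2nN.
$$

Suppose that $g_\pm(T)^{1/2}v$ is evaluated with error at most $\tau'\|v\|$ for each column $v$ of $\Omega$, where $\tau'=\xi K_0/(12n)$. Then $W_\pm W_\pm^T$ changes by at most $6n\tau'$ in the nuclear norm. Taking the block diagonal part does not increase that norm. Hence (3.2) holds for $\widehat H_\pm=\operatorname{bd}(W_\pm W_\pm^T)/K_\pm$, formed from the computed $W_\pm$.

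It remains to carry out these evaluations. We have $g_\pm(T)^{1/2}=\pi(U_\pm)$, where

$$
\pi(u)=\sum_{j>m/2}\binom mju^j(1-u)^{m-j},
$$

$$
U_+=I-b^\nu(T^\nu+b^\nu I)^{-1},\qquad U_-=a^\nu(T^\nu+a^\nu I)^{-1}.
$$

The moduli of the monomial coefficients of $\pi$ sum to at most $3^m$, and $\|U_\pm\|\le1$. Use Horner's rule, and solve each shifted system by CG to relative residual $\tau=\tau'/(m3^{m+1})$. Each product with $U_\pm$ then has error at most $\tau$ times the norm of its argument. The total error is at most $m\tau(1+\tau)^m3^m\|v\|\le\tau'\|v\|$.

By (F3), both shifted matrices have their spectrum in $[a^\nu,2b^\nu]$, apart from at most $4K_+\mu$ larger eigenvalues. Their condition numbers and $1/\tau$ are $e^{O(L)}$, and $m=O(L)$. The count now follows from (3.1) with $j_-=0$. ∎

Small outliers do not enter this cost, because only shifted systems are solved. We write $\widehat H=\widehat H_+-\widehat H_-$ and $\widehat\mu=\operatorname{tr}(\widehat H_++\widehat H_-)$. The matrix $\operatorname{sign}\widehat H$ is computed block by block.

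### 3.2. The definite case

**Algorithm 1.** *Scaling of an SPD matrix.*

Set $a=e^{-\varepsilon}/\gamma$, $b=e^\varepsilon\gamma\kappa$, $\xi=\varepsilon\theta/20$ and $\zeta=\xi K_0/(4n)$. Start from $t=\Lambda/\theta$ and $F=t^{-1/2}I$. Repeat the following pass.

1. For $T=F^T(S+tI)F$, compute $\widehat H$ and $\widehat\mu$ by Lemma 3.1, with a fresh sketch.
2. If $\widehat\mu\le(1+2\varepsilon)\rho$:
   - if $t\le\varepsilon$, return $F$ and $D=(FF^T)^{-1}$;
   - otherwise take a *shift step*, $t\leftarrow e^{-1/p}t$.
3. If $\widehat\mu>(1+2\varepsilon)\rho$:
   - if $\|\widehat H\|_*<8\xi\widehat\mu$, stop and reject;
   - otherwise take a *scaling step*, $F\leftarrow F\exp\bigl(-\frac\xi{2p}\operatorname{sign}\widehat H\bigr)$.

**Theorem 3.1.** *Let $S$ be SPD. With probability at least $1-\delta$, Algorithm 1 stops after $O(s(K_++\sqrt\kappa)L^5)$ products with $S$, and the following holds. If it rejects, no admissible $D_*$ exists. Otherwise*

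$$
\operatorname{out}\bigl(D^{-1}S;[e^{-3\varepsilon}/\gamma,\ e^{2\varepsilon}\gamma\kappa]\bigr)\le(1+4\varepsilon)\rho,
$$

*and all eigenvalues of $D^{-1}S$ lie between $e^{-O(L)}$ and $e^{O(L)}$.*

*Proof.* Let $\ell_0=\log(\Lambda/(\theta\varepsilon))\ge2$ and $J=\lceil3p\ell_0/\xi^2\rceil$. Use $\delta'=\delta/J$ in Lemma 3.1. We may then assume that (3.2) holds in each of the first $J$ passes. Note that $\omega\le\xi\le1/200$.

**Step I: shift steps.** If $\widehat\mu\le(1+2\varepsilon)\rho$, then (3.2) gives $\mu\le(1+3\varepsilon)\rho$. A shift step multiplies each eigenvalue of $T$ by a number in $[e^{-1/p},1]$. This does not increase $\varphi_+$. By (F1), it increases $\varphi_-(\lambda)$ by at most $(e-1)g_-(\lambda)/p$. So $\Phi$ grows by at most $3\rho/p$. There are at most $p\ell_0+1$ shift steps.

**Step II: rejection and scaling steps.** If $\widehat\mu>(1+2\varepsilon)\rho$, then (3.2) gives $\mu\ge(1+\varepsilon)\rho\ge2$. The right side of (3.2) is then at most $1.5\xi\mu$, and $|\widehat\mu-\mu|\le\mu/100$.

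If an admissible $D_*$ exists, Theorem 2.1 yields

$$
\|\widehat H\|_*\ge0.9\,\varepsilon\theta\mu-\xi-1.5\xi\mu\ge16\xi\mu>8\xi\widehat\mu,
$$

so the algorithm does not reject.

Whether or not $D_*$ exists, every scaling step satisfies

$$
\langle H,\operatorname{sign}\widehat H\rangle\ge8\xi\widehat\mu-1.5\xi\mu\ge6\xi\mu.
$$

By (2.2) with $\eta=\xi/p$, it lowers $\Phi$ by at least $5\xi^2\mu/p$.

**Step III: cost.** Initially the spectrum of $T$ lies in $[1,1+\theta]\subset[1/\gamma,\gamma\kappa]$, so $\Phi\le\omega$ by (F2). This initial value and all increases in shift steps add up to at most $5\rho\ell_0$. Since $\Phi\ge0$,

$$
\sum_{\text{scaling steps}}\mu\le\rho p\ell_0/\xi^2.\tag{3.3}
$$

Each term is at least $\rho$, so there are at most $p\ell_0/\xi^2$ scaling steps. Hence the algorithm stops within $J=O(L^2)$ passes. The step lengths $\xi/p$ sum to at most $\ell_0/\xi=O(L)$. The eigenvalues of $T$ therefore stay between $e^{-O(L)}$ and $e^{O(L)}$, as Lemma 3.1 requires.

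By (F1), $\mu$ grows by at most a factor $e$ from one pass to the next, which accounts for a final rejecting pass. Together with Step I and (3.3), this shows that the sum of $\mu$ over all passes is $O(L^2)$. Summing the cost in Lemma 3.1, with $N=O(s+L)$, gives the stated bound.

**Step IV: output.** On return, (F3) gives

$$
\operatorname{out}(T;[e^{-\varepsilon}a,e^\varepsilon b])\le\frac{(1+3\varepsilon)\rho}{(1-\zeta)^2}\le(1+4\varepsilon)\rho.
$$

Since $t\le\varepsilon$ and $S\succeq I$, we have $e^{-\varepsilon}T\preceq F^TSF\preceq T$. The matrix $F^TSF$ is similar to $D^{-1}S$, and the claim follows. ∎

### 3.3. The indefinite case

Now let $\nu=2$ and $s=1$. A shift can make $S$ singular, so we vary the weight of the small outliers instead. At the start, every eigenvalue is allowed to be small. The update of the scaling is a Frank–Wolfe step in logarithmic coordinates.

**Algorithm 2.** *Scaling of a symmetric indefinite matrix.*

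Set $\ell=\log\Lambda$, $a=e^{-\varepsilon}$, $b=e^\varepsilon\kappa$, $\zeta=K_0/(4n)$, $\xi=1/(22p\ell)$ and $\eta=1/(40p^2\ell^2)$. Start from $X=\ell I$ and $K=\max\{n,K_-\}$. While $K>K_-$, do the following.

1. For $T=e^{-X/2}Se^{-X/2}$, compute $\widehat H$ by Lemma 3.1, with $K$ in place of $K_-$.
2. Set $X\leftarrow(1-\eta)X+\eta\ell\operatorname{sign}\widehat H$.
3. Set $K\leftarrow\max\{K_-,(1-\eta/2)K\}$.

Return $D=e^X$.

**Theorem 3.2.** *Suppose that there is an admissible diagonal $D_*$ with $\Lambda^{-1}I\preceq D_*\preceq\Lambda I$. With probability at least $1-\delta$, Algorithm 2 uses $O((K_++\kappa)L^{O(1)})$ products and returns $D$ with $\Lambda^{-1}I\preceq D\preceq\Lambda I$ and*

$$
\operatorname{out}\bigl(D^{-1}S;[e^{-2\varepsilon},e^{2\varepsilon}\kappa]\bigr)\le40\,\varepsilon^{-1}\log\Lambda.
$$

*Proof.* There are $O(L/\eta)$ passes. Dividing $\delta$ among them, we may assume (3.2) throughout. We always have $\|X\|\le\ell$, so the eigenvalues of $T$ have moduli in $[\Lambda^{-1},\Lambda^2]$.

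Write $\Phi_K(X)$ for the penalty with weights $K_+$ and $K$, and let $X_*=\log D_*$. By (F1) and (F2), $\varphi_\pm\le2\zeta+2\ell$ on this range of moduli, and $\varphi_\pm\le2\zeta$ except at the corresponding outliers. Hence, for every $K\ge K_-$,

$$
\Phi_K(X_*)\le2\ell+\omega\le3\ell.
$$

We claim that $\Phi_K(X)\le10\ell$ throughout. Initially $\|T\|\le1$ and $K\ge n$, so the same estimates give $\Phi_K(X)\le3\ell$.

Assume the claim at the start of a pass. By (F1), $\mu\le10p\ell$. Let $X'=\ell\operatorname{sign}\widehat H$. Since $\langle\widehat H,X'-X_*\rangle\ge0$, convexity and (3.2) give

$$
\langle H,X'-X\rangle\ge\langle H,X_*-X\rangle-2\ell\xi(\mu+1)\ge\Phi_K(X)-4\ell.
$$

Apply (2.2) with $Z=(X'-X)/(2\ell)$ and step length $2\ell\eta$. Its last term is $4p\ell^2\eta^2\mu\le\eta\ell$. The new value of the penalty is therefore at most

$$
(1-\eta)\Phi_K(X)+5\eta\ell\le(1-\eta/2)\,10\ell.
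$$

Updating $K$ multiplies it by at most $(1-\eta/2)^{-1}$, which proves the claim.

By (F3), an eigenvalue of modulus above $e^\varepsilon b$ has $\varphi_+\ge\varepsilon/4$, and one of modulus below $e^{-\varepsilon}a$ has $\varphi_-\ge\varepsilon/4$. This gives the bound on the outliers. The cost follows from Lemma 3.1, since $\mu\le10p\ell$ in every pass. ∎

## 4. Randomized construction of $R$

Once the outliers are few, one filtered sketch removes them at both ends of the spectrum. We apply a positive function to Ritz values, so no indefinite core matrix has to be inverted.

**Lemma 4.1.** *Let $M$ be SPD with at most $r\le n$ eigenvalues outside $[\alpha,\beta]$, where $\alpha<\beta$. Suppose that this interval and the spectrum of $M$ lie in $[\Theta^{-1},\Theta]$. With $O(r\sqrt{\beta/\alpha}\log(2n\Theta/\delta))$ products, we can compute an SPD matrix $P_M$ with $\operatorname{rank}(P_M-I)\le r$ such that, with probability at least $1-\delta$,*

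$$
e^{-2\varepsilon}\alpha P_M\preceq M\preceq e^{2\varepsilon}\beta P_M.
$$

*Proof.* Let $\mathcal I=[e^{-\varepsilon}\alpha,e^\varepsilon\beta]$. Let $\psi(\lambda)$ be $\lambda$ divided by the point of $\mathcal I$ nearest to $\lambda$. Then $\psi=1$ on $\mathcal I$, and $\psi(M)^{-1}M$ has its spectrum in $\mathcal I$. On $[\Theta^{-1},\Theta]$, the function $\psi$ is $2\Theta$-Lipschitz and takes values in $[\Theta^{-2},\Theta^2]$.

Let $c_q$ be the Chebyshev polynomial of degree $q$ transplanted to $[\alpha,\beta]$. It is bounded by $1$ on $[\alpha,\beta]$. Outside $\mathcal I$ its modulus is at least $\frac12\exp(c\,q\sqrt{\varepsilon\alpha/\beta})$, for an absolute constant $c>0$. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$, let $V$ be an orthonormal basis of the range of $c_q(M)\Omega$, and set

$$
P_M=I+V\bigl(\psi(V^TMV)-I\bigr)V^T.\tag{4.1}
$$

This matrix is SPD for every draw.

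Split an orthonormal eigenbasis of $M$ into $U_1$, for the eigenvalues outside $[\alpha,\beta]$, and $U_2$. Put $\Omega_i=U_i^T\Omega$. Then $\Omega_1$ has full row rank almost surely. Each row of the inverse of a square Gaussian matrix has norm distributed as $1/|z|$, with $z$ standard normal. Using a square submatrix of $\Omega_1$, and Markov's inequality for $\|\Omega\|_F$, we obtain
$$\|\Omega_2\Omega_1^\dagger\|\le(2n/\delta)^{O(1)}$$
with probability at least $1-\delta$.

Let $U_0$ consist of the columns $u=U_1e_j$ whose eigenvalues $\lambda$ lie outside $\mathcal I$. For each of them,

$$
\bigl\|c_q(M)\Omega\Omega_1^\dagger e_j/c_q(\lambda)-u\bigr\|\le\|\Omega_2\Omega_1^\dagger\|/|c_q(\lambda)|.
$$

Put $\tau=\varepsilon/(24\sqrt n\,\Theta^4)$. A degree $q=O(\sqrt{\beta/\alpha}\log(2n\Theta/\delta))$ then gives $\|(I-VV^T)U_0\|\le\tau$. Rotating through the principal angles, we find a matrix $\widetilde V$ with orthonormal columns such that $\|\widetilde V-V\|\le2\tau$ and its range contains that of $U_0$.

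With $\widetilde V$ in place of $V$, formula (4.1) gives exactly $\psi(M)$. Indeed, the range of $U_0$ is invariant, and all other Ritz values lie in $\mathcal I$. A scalar Lipschitz bound carries over to symmetric matrices in the Frobenius norm [5]. Since $\|V^TMV-\widetilde V^TM\widetilde V\|\le4\tau\Theta$, it follows that

$$
\|P_M-\psi(M)\|\le8\sqrt n\,\Theta^2\tau+4\Theta^2\tau\le\tfrac\varepsilon2\,\Theta^{-2}.
$$

Hence $e^{-\varepsilon}\psi(M)\preceq P_M\preceq e^\varepsilon\psi(M)$, which proves the lemma. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $I\preceq S\preceq\Lambda I$, let $0\le k\le n$, and fix $\gamma>1$ and $0<\varepsilon\le1/10$. There is a randomized algorithm, which is not given $\kappa_k(S)$, that with probability at least $1-\delta$ returns an SPD matrix $P=D+R$ with $D\in\mathcal D$ and*

$$
\operatorname{rank}R\le(1+4\varepsilon)\frac{2\gamma}{\gamma-1}\,k,\qquad
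\kappa(S,P)\le e^{10\varepsilon}\gamma^2\,\kappa_k(S).
$$

*On that event it uses $O\bigl(s(k+1)\sqrt{\kappa_k(S)}\,L^5\bigr)$ products with $S$. The remaining work is $O(ns)$ operations per product, plus $O(nk^2)$.*

*Proof.* Take $K_+=K_-=k$ if $k\ge1$, and $K_+=K_-=1/(2\rho)$ if $k=0$. Run Algorithm 1 for $\kappa=1,e^\varepsilon,e^{2\varepsilon},\dots$ until it does not reject. By Lemma 2.1, an admissible scaling exists whenever $\kappa>\kappa_k(S)$. So the accepted value is at most $e^\varepsilon\kappa_k(S)$. Since $\kappa_k(S)\le\Lambda$, there are $O(\log\Lambda)$ runs, and we divide the failure probability $\delta/2$ among them.

By Theorem 3.1, $M=F^TSF$ has at most $(1+4\varepsilon)\rho K_+$ eigenvalues outside a known interval with endpoint ratio $e^{5\varepsilon}\gamma^2\kappa$. For $k=0$ this number is less than $1$, so there are none. Apply Lemma 4.1 with $\Theta=e^{O(L)}$ and failure probability $\delta/2$, and return $P=F^{-T}P_MF^{-1}$. This widens the interval by a factor $e^{4\varepsilon}$, which gives the stated bounds.

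The runs of Algorithm 1 cost $O(s[k\log(2\kappa_k)+\sqrt{\kappa_k}]L^5)$ products in total, and Lemma 4.1 costs $O(k\sqrt{\kappa_k}L)$. The other work consists of vector operations, operations on blocks of order at most $s$, one thin QR factorization and one eigenproblem of order $O(k)$. ∎

The choice $\gamma=4$, $\varepsilon=1/50$ gives rank at most $3k$ and condition number at most $20\kappa_k$. The choice $\gamma=1+\varepsilon$ gives rank at most $4k/\varepsilon$ and condition number at most $e^{12\varepsilon}\kappa_k$. For $k=0$, the output belongs to $\mathcal D$.

**Theorem 4.2.** *Let $S$ be symmetric with eigenvalue moduli in $[1,\Lambda]$. Suppose that there is an SPD matrix $P_*=D_*+R_*$ such that:*

- *$D_*$ is diagonal and $\Lambda^{-1}I\preceq D_*\preceq\Lambda I$;*
- *$\operatorname{rank}R_*\le k$;*
- *the eigenvalues of $P_*^{-1}S$ have moduli in $[1,\kappa]$.*

*Given $k$ and $\kappa$, a randomized algorithm finds, with probability at least $1-\delta$ and $O((k+1)\kappa L^{O(1)})$ products, an SPD matrix $P=D+R$ with $D$ positive diagonal and*

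$$
\operatorname{rank}R\le80\,\varepsilon^{-1}k\log\Lambda,\qquad\kappa(S,P)\le e^{6\varepsilon}\kappa.
$$

*Proof.* If $\kappa\ge\Lambda$, take $P=I$. Otherwise take $K_\pm=2k$ if $k\ge1$, and $K_\pm=\varepsilon/(80\log\Lambda)$ if $k=0$. By Lemma 2.1, $D_*$ is admissible. Obtain $D$ from Theorem 3.2 and let $T=D^{-1/2}SD^{-1/2}$.

Apply Lemma 4.1 to $M=T^2$ and the interval $[e^{-4\varepsilon},e^{4\varepsilon}\kappa^2]$. The matrix $G=P_M^{1/2}$ differs from $I$ by the same rank as $P_M$ does. The square root is operator monotone, so

$$
e^{-3\varepsilon}G\preceq|T|\preceq e^{3\varepsilon}\kappa G.
$$

It follows that $\pm T\preceq e^{3\varepsilon}\kappa G$ and $\pm T^{-1}\preceq e^{3\varepsilon}G^{-1}$. Return $P=D^{1/2}GD^{1/2}$. ∎

**Remark 4.1.** For a nonsymmetric nonsingular matrix $M$, apply Theorem 4.2 with $k=0$ to $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. Using products with $M$ and $M^T$, this gives a two-sided diagonal scaling that competes in the spectral norm with all scalings in the prescribed range. Applying Theorem 4.1 to $U^TSU$ treats preconditioners that are diagonal in any fixed basis $U$, such as a sine, Hartley or wavelet basis.

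## 5. Application to linear systems

In this section $s=1$.

### 5.1. Upper and lower bounds for the cost of a solve

**Theorem 5.1.** *Suppose that, for some positive diagonal $D_*$, at most $k_+$ eigenvalues of $D_*^{-1}S$ have modulus above $\kappa$ and at most $k_-$ have modulus below $1$. If $S$ is indefinite, suppose also that $\Lambda^{-1}I\preceq D_*\preceq\Lambda I$. Let $0<\tau<1$. An algorithm that is given none of $D_*,k_+,k_-,\kappa$ finds $x$ with $\|Sx-y\|\le\tau\|y\|$ using, with probability at least $1-\delta$,*

$$
O\Bigl(\bigl[k_++(k_-+1)\kappa^{\nu/2}\bigr]L^{O(1)}\log(2/\tau)\Bigr)
$$

*products with $S$.*

*Proof.* We may assume $k_\pm\le n$. We may also assume $\kappa\le\Lambda$, since otherwise we can take $D_*=I$.

Suppose first that the parameters are known. Round $\kappa$ and $K_\pm=2(k_\pm+1)$ up to powers of two, and apply Theorem 3.1 or 3.2. Let $T=D^{-1/2}SD^{-1/2}$. Then $T^\nu$ has condition number $e^{O(L)}$. Relative to an interval with endpoint ratio $O(\kappa^\nu)$, it has $O(K_+L)$ large outliers and $O(K_-L)$ small ones. Apply (3.1) to the scaled system, or to its normal equations if $\nu=2$, with tolerance $\tau e^{-O(L)}$. This gives the stated cost.

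There are only $O(L^3)$ possible triples of rounded parameters. Run all of them in turn, one product at a time, and stop when one produces a vector that passes the residual test. ∎

The lower bound uses the Wishart matrices of Braverman, Hazan, Simchowitz and Woodworth [6], together with their observation that the unexplored Schur complement remains Wishart. We write $\mathcal W_d$ for the law of $XX^T$, where $X\in\mathbb R^{d\times d}$ is standard Gaussian.

**Lemma 5.1.** *Let $W\sim\mathcal W_d$ with $d\ge100$, and let $x_*=W^{-1}e_1$. An algorithm that makes at most $d/100-1$ adaptive products with $W$ achieves $\|x-x_*\|_W^2\le\frac12\|x_*\|_W^2$ with probability less than $0.14$.*

*Proof.* We may assume that the algorithm is deterministic and that its queries are orthonormal. After one more query, its output lies in their span. So let there be $q\le d/100$ queries, and let $\mathcal V_j$ be the span of the first $j$.

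In any fixed orthonormal basis, a matrix with law $\mathcal W_i$ has the form

$$
\begin{pmatrix}\chi^2&\chi z^T\\\chi z&zz^T+W'\end{pmatrix},\qquad\chi^2\sim\chi_i^2,\quad z\sim N(0,I_{i-1}),\quad W'\sim\mathcal W_{i-1},
$$

with $\chi$, $z$ and $W'$ independent. By induction, given the first $j$ answers, the Schur complement of $W$ onto $\mathcal V_j^\perp$ has law $\mathcal W_{d-j}$. The next answer reveals only its pair $(\chi,z)$.

Let $\alpha_j=\max_{x\in\mathcal V_j}(2e_1^Tx-x^TWx)$, and let $r_j\in\mathcal V_j^\perp$ be the residual of the maximizer. Split $r_j=(r',r'')$ into its component along the next query and the rest. One step of elimination gives

$$
\alpha_{j+1}=\alpha_j+(r')^2/\chi^2,\qquad r_{j+1}=r''-r'z/\chi.
$$

Since $\mathbb E\chi^{-2}=1/(d-j-2)$, induction gives $\mathbb E\|r_j\|^2\le(d-1)/(d-j-1)$. Therefore

$$
\mathbb E\alpha_q\le\sum_{j<q}\frac{d-1}{(d-j-1)(d-j-2)}=\frac q{d-q-1}\le\frac1{98}.
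$$

Success requires $\alpha_q\ge\frac12e_1^TW^{-1}e_1$. The number $e_1^TW^{-1}e_1$ is distributed as $1/\chi_1^2$, so it is at least $1/4$ with probability above $0.95$. By Markov's inequality, the probability of success is at most $0.05+8/98<0.14$. ∎

**Theorem 5.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge k_++(k_-+1)\sqrt\kappa\ge C_0$. Consider the SPD matrices of order $n$ that have condition number at most $C_0n^2$, at most $k_+$ eigenvalues above $\kappa$, and at most $k_-$ below $1$. Suppose that a randomized algorithm achieves*
$$\|x-S^{-1}y\|_S^2\le\tfrac12\|S^{-1}y\|_S^2$$
*with probability at least $2/3$ for every such $S$ and every $y$. Then it needs at least $c_0[k_++(k_-+1)\sqrt\kappa]$ products in the worst case.*

*Proof.* Let $W\sim\mathcal W_d$. By [18, Theorem 1.1], a $d\times(d-j)$ Gaussian matrix has least singular value at most $t(\sqrt d-\sqrt{d-j-1})$ with probability at most $(C't)^{j+1}+e^{-c'd}$, for absolute constants $c',C'>0$. Combine this with Cauchy interlacing and the usual bound on the norm of a Gaussian matrix. For a small absolute $c_1\in(0,1)$ and all large $d$, the following hold together with probability at least $0.9$:

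- the spectrum of $W$ lies in $[c_1/d,9d]$;
- at most $k_-$ eigenvalues lie below $c_1(k_-+1)^2/d$.

Let $d$ be the larger of $k_+$ and $\lfloor\frac13\sqrt{c_1\kappa}\,(k_-+1)\rfloor$. In the first case take $S=(d/c_1)W\oplus I$. In the second take $S=\frac\kappa{9d}W\oplus\kappa I$. On the event above, $S$ belongs to the stated class.

A product with $S$ can be simulated by one product with $W$. With $y=e_1$, the algorithm therefore solves the problem of Lemma 5.1 with probability at least $0.6$. It must use more than $d/100-1$ products. ∎

The matrices in Theorem 5.2 need no scaling at all. In the definite case, not knowing the best diagonal scaling thus costs at most a polylogarithmic factor.

### 5.2. Double saddle-point systems

Theorem 4.2 applies directly to the matrix (1.1). Theorem 4.1 gives a Schur complement approximation of the form used in [14].

**Corollary 5.1.** *Assume that bounds on the spectra of $A$ and $E$ are known, and let $\chi=20\max\{\kappa_k(A),\kappa_k(E)\}$. With probability at least $1-\delta$, and $\widetilde O((k+1)\sqrt\chi)$ products with $A$ and $E$, we obtain SPD matrices $\widehat A$, $\widehat E$ and*

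$$
Q=B\widehat A^{-1}B^T+C^T\widehat E^{-1}C=BD_A^{-1}B^T+C^TD_E^{-1}C+R_Q,
$$

*where $D_A$ and $D_E$ are positive diagonal and $\operatorname{rank}R_Q\le6k$. They satisfy*

$$
Q\preceq BA^{-1}B^T+C^TE^{-1}C\preceq\chi Q.
$$

*The eigenvalues of $\operatorname{diag}(\widehat A,\widehat E,Q)^{-1}\mathcal A$ lie in $\bigl[-1,\frac{1-\sqrt5}2\bigr]\cup\bigl[\frac1\chi,\frac{1+\sqrt5}2\bigr]$.*

*Proof.* The proof of Theorem 4.1 provides an explicit interval containing the preconditioned spectrum. We can therefore normalize its outputs so that $\chi^{-1}\widehat A\preceq A\preceq\widehat A$, and likewise for $E$. Inversion gives the bounds for $Q$, and it preserves the rank of each correction.

After symmetric preconditioning, the leading block of $\mathcal A$, formed from $A$ and $E$, has its spectrum in $[1/\chi,1]$. The constraint block has orthonormal rows. The bounds of Rusten and Winther [19] then place the negative eigenvalues in $[\frac12(\chi^{-1}-\sqrt{\chi^{-2}+4}),\frac12(1-\sqrt5)]$ and the positive ones in $[\chi^{-1},\frac12(1+\sqrt5)]$. ∎

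**Remark 5.1.** Each term of $Q$ is within a factor $20$ of the best approximation of its form with a correction of rank $k$. Indeed, suppose that $X=C^TDC+R$, with $D$ positive diagonal and $\operatorname{rank}R\le k$, satisfies $X\preceq C^TE^{-1}C\preceq\kappa X$. Congruence with a right inverse of $C$ gives $\kappa\ge\kappa_k(E^{-1})=\kappa_k(E)$. We do not claim that the sum of the two terms is jointly optimal. As in [14], applying the block preconditioner requires solves with $Q$.

## 6. Conclusions

For every SPD matrix, the best diagonal-plus-low-rank preconditioner can be matched within constant factors in rank and condition number, using only matrix–vector products and bounds on the spectrum. Including the search for the scaling, the cost of a solve is optimal up to logarithms. For indefinite matrices we obtained the same kind of guarantee against scalings of bounded range, with a logarithmic loss in rank.

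These are complexity results. We have not optimized the powers of $L$, we report no numerical experiments, and the treatment of large outliers by CG relies on exact arithmetic. Open questions include a finite-precision version, the removal of the logarithm from the rank in Theorem 4.2, and the joint optimization of both diagonal matrices in $BD_1B^T+C^TD_2C$ together with an indefinite correction.
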